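# Odd roots and the expressivity of strongly convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the value functions of polynomial bilevel programs whose lower level is unconstrained and strongly convex. They are the smooth functions whose graph is described by polynomial equations and their negations, with no inequality. Thus $(1+x^2)^{1/3}$ is such a value function and $(1+x^2)^{1/2}$ is not. The main step is a convexification theorem: the unique real solution of a qualified parametric polynomial system is always part of the minimizer of a strongly convex polynomial. We deduce exact descriptions for convex lower levels, with or without box constraints, when the optimistic and pessimistic values agree. Finally, we show that no bounded degree suffices. For an odd prime $p$, the real root of $t^p+t=x$ requires a convex lower level of degree $p+1$, however many variables it has.

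## 1 Introduction

Let $P,Q$ be real polynomials on $\mathbb R^n\times\mathbb R^m$, and let $\mathcal Y\subseteq\mathbb R^m$ be a box, that is, a product of nonempty closed intervals, bounded or not. We study the program

$$\min_{x\in\mathbb R^n} P(x,y)\quad\text{s.t.}\quad y\in\Theta(x):=\operatorname*{argmin}_{y\in\mathcal Y}Q(x,y).\tag{BP}$$

Its optimistic and pessimistic value functions are the infimum and the supremum of $P(x,\cdot)$ on $\Theta(x)$. We call (BP) *unambiguous* when they coincide, which means that for every $x$ the set $\Theta(x)$ is nonempty and $P(x,\cdot)$ is constant on it. That constant is the *value function* at $x$.

The lower level is *convex* if every $Q(x,\cdot)$ is convex on all of $\mathbb R^m$. It is *strongly convex* if $\nabla^2_{yy}Q\succeq I$ everywhere, and *unconstrained* if $\mathcal Y=\mathbb R^m$. The dimension $m$ is never fixed in advance.

### Motivations and objectives

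Bolte, Lê, Pauwels and Vaiter [1] proved that every semi-algebraic function is the value function of a program (BP). They also proved that convex lower levels produce at least all piecewise polynomials. They set the strongly convex case aside as the benign one, on the grounds that its bilevel constraint behaves like a qualified equation.

We ask what this benign case can express, and whether it really is equivalent to a qualified equation. By the implicit function theorem its value functions are Nash functions, that is, $C^\infty$ and semi-algebraic. One might expect all Nash functions to occur. The answer is different.

### Cube roots are available, square roots are not

**Theorem 1.1 (Value functions with strongly convex lower level).** *For $f:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(a) $f$ is the value function of a program (BP) whose lower level is unconstrained and strongly convex.*

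*(b) $f$ is $C^\infty$ and its graph is a finite Boolean combination of real algebraic sets.*

*(c) $f$ is $C^\infty$ and there is a polynomial $p(x,t)$ such that, for all $x$ outside a proper algebraic set, $f(x)$ is the only real root of $p(x,\cdot)$.*

*In (a) one can always take $P(x,y)=y_1$.*

The proof is in Section 2.3. As an illustration, put $a=1+x^2$. Then $a^{1/3}$ minimizes $y^{10}/10-y^5/5+ay^2/2-a^3y$, whose second derivative exceeds $1/10$. There is no such representation of $a^{1/2}$, because its minimal polynomial has a second real root.

### Contributions

1. **Convexification.** Every qualified polynomial system with a unique real solution can be replaced by one strongly convex polynomial minimization. This is done exactly, and for all parameters at once (Theorem 2.6).
2. **Exact classes.** Besides Theorem 1.1, we characterize the value functions of unambiguous programs with a convex lower level, both without constraints and over boxes (Theorem 2.12).
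3. **Degree.** The Puiseux exponents produced by such programs with lower-level degree $D$ are exactly the rationals whose denominator is a product of odd primes smaller than $D$ (Theorem 3.1).

### Relation to earlier work

The representation problem comes from [1], as do the indicator programs used in Section 2.4. The construction of piecewise polynomials in [1] is unambiguous, and Theorem 2.12 identifies the full class in that setting.

Henrion, Korda and Lasserre [6, §2.2] observe that the unique solution of a polynomial system minimizes the sum of the squared equations. That objective is generally not convex. Kurdyka and Spodzieja [8] convexify a positive polynomial by multiplying it by a power of $1+|y|^2$, which moves its minimizer. Dominating a polynomial by a term of high degree, as we do, is also the idea of [9]. Slot, Steurer and Wiedmer [11] prove a structure theorem for convex polynomials, of which Lemma 2.5 is a qualitative form, and they give examples of irrational minimizers.

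Functions with a graph as in (b) are studied by Kucharz and Kurdyka [7], whose terminology we adopt. We also borrow the normalization argument of Artin and Mazur [2], and the idea behind Abhyankar's lemma that radicals remove ramification. To our knowledge, the minimizers of parametric convex polynomials have not been characterized before.

## 2 Geometric expressivity of convex lower levels

### 2.1 Preliminaries

We use [3] for semi-algebraic geometry. For complex vectors, $|w|$ is the Hermitian norm and $w\cdot w'=\sum_j w_jw'_j$. A *weight* is a polynomial $c(1+|x|^2)^N$ with $c\ge1$. A set $S\subseteq\mathbb R^n\times\mathbb R^k$, $k\geq 0$, is *proper* if it is closed and its part above each bounded subset of $\mathbb R^n$ is bounded.

**Lemma 2.1 (Growth).** *If $S$ is proper and semi-algebraic, and $\phi:S\to\mathbb R$ is semi-algebraic and locally bounded, then $|\phi(x,v)|<\rho(x)$ on $S$ for some weight $\rho$.*

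This is the polynomial growth of univariate semi-algebraic functions [3, §2.6], applied to $r\mapsto\sup_{|x|\le r}|\phi|$.

**Definition 2.2 (Constructible maps).** A map $\mathbb R^n\to\mathbb R^m$ is *constructible* if its graph is a finite Boolean combination of real algebraic sets. A function is *piecewise constructible* if it equals $\sum_i\mathbf 1_{S_i}f_i$ for a finite semi-algebraic partition $(S_i)$ of $\mathbb R^n$ and constructible functions $f_i:\mathbb R^n\to\mathbb R$.

Part (ii) of the next lemma is a case of the stability under composition recorded in [7]. We prove it by the classical count modulo two.

**Lemma 2.3 (Parity).** *Let $y:\mathbb R^n\to\mathbb R^m$ be constructible.*

*(i) The graph of $y$ is the set of real points of some $W\subseteq\mathbb C^{n+m}$, a Boolean combination of equations with real coefficients, whose fibers $W_x$, $x\in\mathbb C^n$, are finite of bounded cardinality.*

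*(ii) For every polynomial $P$, the function $x\mapsto P(x,y(x))$ is constructible.*

*Proof.* The graph of $y_j$ is semi-algebraic and contains no vertical segment. So at each of its points $(x,t)$, some polynomial $p$ from a fixed description satisfies $p(x,t)=0$ and $p(x,\cdot)\not\equiv0$. Adjoin these conditions, for all $j$, to the description of the graph of $y$. Reading the result over $\mathbb C$ gives $W$.

Consider the pairs $(x,t)\in\mathbb C^{n+1}$ for which an odd number of $v\in W_x$ satisfy $P(x,v)=t$. By quantifier elimination over $\mathbb C$, they form a Boolean combination of equations with real coefficients. For real $(x,t)$, the nonreal $v$ come in conjugate pairs. The number is therefore odd exactly when $t=P(x,y(x))$. ∎

**Lemma 2.4 (One real root).** *Let $f:\mathbb R^n\to\mathbb R$ be constructible. Let $p(x,t)$ be irreducible and vanish on the graph of $f$ above a nonempty open set. Then, for $x$ outside a proper algebraic set, every real root of $p(x,\cdot)$ equals $f(x)$.*

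*Proof.* Let $q$ occur in a description of the graph. Either $p$ divides $q$, or the ideal $(p,q)$ contains a nonzero $r_q\in\mathbb R[x]$. On the set $\{p=0,\ \prod_q r_q\ne0\}$, each $q$ thus vanishes everywhere or nowhere. This set meets the graph, so it is contained in it. ∎

**Lemma 2.5 (Minimizers of a convex polynomial).** *Let $q$ be a convex polynomial and $\operatorname{Lin}q=\{h:\partial_hq\equiv0\}$. If $\partial_hq\equiv1$ for some $h$, then $q$ has no minimizer. Otherwise $q$ has exactly one critical point $y\in(\operatorname{Lin}q)^\perp$, and $\operatorname{argmin}q=y+\operatorname{Lin}q$.*

*Proof.* The first claim is clear, so assume that no such $h$ exists. Suppose $q$ is bounded above on a half-line of direction $h$. Then $s\mapsto q(y+sh)$ is nonincreasing for every $y$ [10, §8]. Being a convex polynomial, it is affine. Its slope is the recession function of $q$ at $h$, which does not depend on $y$. Hence $h\in\operatorname{Lin}q$. It follows that on $(\operatorname{Lin}q)^\perp$ the polynomial $q$ has bounded sublevel sets and is constant on no segment. ∎

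### 2.2 Convexification of qualified equations

**Theorem 2.6 (Convexification).** *Let $X\subseteq\mathbb R^n$ be a real algebraic set and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ a polynomial map. Assume that:*

- *for each $x\in X$, the system $g(x,\cdot)=0$ has exactly one real solution $y(x)$;*
- *the matrix $\partial_yg(x,y(x))$ has rank $m$;*
- *the map $y$ is continuous on $X$.*

*Then there is a polynomial $Q(x,y,w)$, whose Hessian in $(y,w)$ is $\succeq I$ everywhere, such that for every $x\in X$ the minimizer of $Q(x,\cdot,\cdot)$ has the form $(y(x),w(x))$.*

The theorem applies, for instance, to strongly monotone polynomial equations and to inverses of polynomial diffeomorphisms. It also applies to any chain of unconstrained strongly convex problems, each parametrized by the solutions of the previous ones.

*Sketch of proof.* An algebraic equation satisfied by $y(x)$ must also vanish at the nonreal solutions, and this is what obstructs convexity. We change coordinates so that the real solution lies on the unit sphere and the nonreal ones are far away. A sum of squares of suitable equations is then convex near the sphere, and a power of the equation of the sphere handles the rest of the space.

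As $x\to\infty$, no rational change of coordinates achieves this uniformly in general. We show that finitely many odd radicals of $x$ are enough. At the end, these radicals become additional lower-level variables.

**Definition 2.7 (Regular systems and ghosts).** A triple $(X,g,y)$ as in Theorem 2.6 is a *regular system* if $\partial_yg(x,v)$ has rank $m$ at every complex zero $v$ of $g(x,\cdot)$, for all $x\in X$. The nonreal zeros are its *ghosts*. We write $\Sigma$ for the set of pairs $(x,v)$ with $v$ a ghost.

In a regular system the ideal generated by $g(x,\cdot)$ is zero-dimensional and radical. By Bézout's inequality, the number of ghosts above $x$ is at most some $d$ independent of $x$.

The set $\Sigma$ is closed. Indeed, for $x'$ near $x$, the map $g(x',\cdot)$ is injective on a fixed complex neighborhood of $y(x)$, and this neighborhood contains $y(x')$.

We will *append* unknowns $W$ through real equations $qW=p$, where $q$ is a scalar polynomial that is nonzero at the real solution. When $q\ne0$ at every complex solution of the enlarged system, that system is again regular and has at most $d$ ghosts above each $x$.

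Let $\mathcal R$ be the real algebra of functions on $\mathbb R^n$ generated by the real roots $b^{1/e}$, with $b\in\mathbb R[x]$ and $e$ odd.

**Lemma 2.8 (Odd radicals detect ghosts).** *For a regular system, there are finitely many $w_1,\dots,w_r\in\mathcal R[Y]^2$ such that, at each $(x,v)\in\Sigma$, some $w_i$ satisfies $|w_i|^2>2|w_i\cdot w_i|$.*

We use three standard facts on valued fields [4, Chapters 2, 4 and 5].

- (V1) If the residue field is $\mathbb R$, the field has an ordering for which the valuation ring is convex. Multiplying its sign function by a character of the value group with values $\pm1$ gives another ordering (Baer–Krull).
- (V2) A real closed field is henselian for every convex valuation ring.
- (V3) Henselization changes neither the value group nor the residue field. In residue characteristic zero, a henselian field has no proper finite extension with the same value group and residue field (Ostrowski).

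*Proof.* Suppose the lemma fails. Then the sets $\{(x,v)\in\Sigma:|w|^2\le2|w\cdot w|\}$, for $w\in\mathcal R[Y]^2$, have the finite intersection property. Choose an ultrafilter on $\Sigma$ containing them all. Let $\mathbb R^*$ and $\mathbb C^*=\mathbb R^*(i)$ be the corresponding ultrapowers. Give them the valuation $\operatorname{val}$ whose ring consists of the elements bounded by an integer.

The identity map of $\Sigma$ defines a point $(x^*,v^*)$. Here $x^*$ has coordinates in $\mathbb R^*$ and satisfies the equations of $X$, while $g(x^*,v^*)=0$ and $v^*\notin(\mathbb R^*)^m$.

Let $\mathbb K\subseteq\mathbb R^*$ be the field generated by the values at $x^*$ of the elements of $\mathcal R$, and put $\mathbb L=\mathbb K(v^*)$. This is a finite extension, since $g(x^*,\cdot)$ has finitely many zeros.

*The residue field of $\mathbb L$ is $\mathbb R$.* Otherwise it is $\mathbb C$, so there are $p,q\in\mathcal R[Y]$ whose quotient $q/p$ at $(x^*,v^*)$ is infinitely close to $i$. For $w=(p,q)$, the ratio $|w\cdot w|/|w|^2$ is then infinitesimal. This contradicts the choice of the ultrafilter.

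*The value groups of $\mathbb L$ and $\mathbb K$ agree.* The field $\mathbb L$ is algebraic over $\mathbb R(x^*)$. So for $\gamma\in\operatorname{val}(\mathbb L^\times)$ there are $j\ge0$, an odd $e$ and polynomials $b,b'$ with $2^je\gamma=\operatorname{val}(b(x^*)/b'(x^*))$. Taking $e$-th roots gives $2^j\gamma\in\operatorname{val}(\mathbb K^\times)$. Hence $\operatorname{val}(\mathbb L^\times)/\operatorname{val}(\mathbb K^\times)$ is a finite $2$-group.

If this group is nontrivial, it has a nontrivial character with values $\pm1$. By (V1), $\mathbb L$ then has two distinct orderings that agree on $\mathbb K$. They give two distinct $\mathbb K$-embeddings of $\mathbb L$ into one real closure of $\mathbb K$. So $g(x^*,\cdot)$ has two zeros in that real closed field. Since $X$ is defined by equations, $x^*$ is a point of $X$ over this field, whichever ordering of $\mathbb K$ is involved. This contradicts the uniqueness of the real solution, by Tarski's transfer principle.

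*Conclusion.* By (V2), the henselization $\mathbb K^h$ of $\mathbb K$ in $\mathbb C^*$ lies in $\mathbb R^*$. The field $\mathbb K^h(v^*)$ is the henselization of $\mathbb L$, so it has the same value group and residue field as $\mathbb K^h$. By (V3) it equals $\mathbb K^h$. Thus $v^*\in(\mathbb R^*)^m$, a contradiction. ∎

**Lemma 2.9 (Sending the ghosts far away).** *Let $(X,g,y)$ be a regular system with at most $d$ ghosts above each point, and let $\kappa>0$. There are an odd $e\ge3$ and polynomials $a_1,\dots,a_s\ge1$ on $\mathbb R^n$ with the following property. Put $u_i=a_i^{1/e}$ and $X'=\{(x,u(x)):x\in X\}$, a real algebraic set. Then there is a regular system $(X',g',z)$ such that:*

1. *$|z|=1$, and $y=\rho_0(x)(z_1,\dots,z_m)$ for a weight $\rho_0$;*
2. *there are at most $d$ ghosts above each point, all of norm at least $\kappa$.*

*Proof.* Choose a weight $R$ with $|y|<R$ on $X$.

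*Step 1: smoothing the radicals.* Take the $w_i$ of Lemma 2.8. We may assume that their coefficients are polynomials in finitely many roots $b_j^{1/e}$, with one odd $e\ge3$. The set $\Sigma_0=\{(x,v)\in\Sigma:|v|\le2R(x)\}$ is proper. On it, the margin
$$\max_i\big(|w_i|^2-2|w_i\cdot w_i|\big)$$
is continuous and positive, hence at least $1/\rho_1(x)$ for a weight $\rho_1$. Changing every root by at most $\delta\le1$ changes the margin on $\Sigma_0$ by at most $\rho_2(x)\delta$, for another weight $\rho_2$.

The function $\theta\mapsto\theta^e(1+\theta^{2e})^{-(e-1)/(2e)}-\theta$ is bounded on $\mathbb R$ by some $c\ge1$. Put $\rho=2c\rho_1\rho_2$ and $a_j=1+\rho^{2e}b_j^2$. Taking $\theta=\rho b_j^{1/e}$ gives
$$\big|b_j\rho^{e-1}u_j^{-(e-1)/2}-b_j^{1/e}\big|\le c/\rho .$$
Substituting these approximations for the roots leaves a margin of at least $1/(2\rho_1)$.

Now multiply each $w_i$ by $2\rho_1\prod_ju_j^N$, with $N$ large. The $w_i$ become polynomials in $(x,u,Y)$, with margin at least $1$. Finally, give each $w_i$ an extra first coordinate equal to $1$. At each point of $\Sigma_0$, some $w_i$ now satisfies
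$$|w_i|^2\ge2|w_i\cdot w_i|.\tag{1}$$

*Step 2: placing the solution on spheres.* For $1\le i\le r$, append a matrix unknown $z^i$ through $(w_i\cdot w_i)z^i=w_iw_i^\top$. The first entry of the right side is $1$, so $w_i\cdot w_i\ne0$ at all solutions. Viewing $z^i$ as a vector, we have
$$z^i\cdot z^i=1,\qquad |z^i|=|w_i|^2/|w_i\cdot w_i|.$$

Next, $R^2-Y\cdot Y$ is positive on the real zeros of $g$ above $X$. The Positivstellensatz [3, §4.4] gives polynomials $\sigma_j,\tau_l$, with $\tau_0=1$, such that
$$\sigma\,(R^2-Y\cdot Y)=\sum_l\tau_l^2,\qquad\sigma:=\sum_j\sigma_j^2,$$
modulo $g$ and the equations of $X$. In particular $\sigma>0$ at the real solution.

Append unknowns $W_j$ through $\sigma W_j=\sigma_j$ and $\sum_j\sigma_jW_j=1$. These equations force $\sigma\ne0$, and the last one is redundant when $\sigma\ne0$. Then append the products $W_j\tau_l$ for $l\ne0$. The vector
$$z^0=R^{-1}\big(Y,(W_j\tau_l)_{j,l}\big)$$
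satisfies $z^0\cdot z^0=1$ at all solutions.

*Step 3: amplification.* Rescale the unknowns to $\zeta=(z^0,\dots,z^r)/\sqrt{r+1}$. The real solution then has norm $1$. At a ghost, every block has $|z^i|^2\ge|z^i\cdot z^i|=1$. Moreover one block has norm at least $2$: this is $z^0$ if $|v|>2R$, and it follows from (1) otherwise. Hence $|\zeta|^2\ge(r+4)/(r+1)$ at all ghosts. Appending a tensor power, take $z=(\zeta,\zeta^{\otimes N})/\sqrt2$ with $N$ large. ∎

The next lemma turns pointwise choices into a polynomial one. It is proved in Appendix A.

**Lemma 2.10 (Rational selection).** *Let $S\subseteq\mathbb R^{n'}$ be closed and semi-algebraic, and let $A(\xi)$ be a matrix with polynomial entries. Let $\mathcal C$ be a compact semi-algebraic subset of an open convex set $\mathcal O$. Suppose the range of $A(\xi)$ meets $\mathcal C$ for every $\xi\in S$. Then there are a polynomial map $\lambda$ and a polynomial $\Delta\ge1$ with $A(\xi)\lambda(\xi)/\Delta(\xi)\in\mathcal O$ for all $\xi\in S$.*

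**Lemma 2.11 (Convexity in the sphere variables).** *For each $d$ there is $\kappa(d)$ with the following property. Let $(X',g,z)$ be a regular system with $|z|=1$ and at most $d$ ghosts above each point, all of norm at least $\kappa(d)$. Then there is a polynomial $H(\xi,Z)$ such that $\nabla^2_{ZZ}H\succ0$ everywhere, and the full gradient of $H$ vanishes at $(\xi,z(\xi))$ for every $\xi\in X'$.*

*Proof.* For $\xi\in X'$, set
$$h_\xi(Z)=\prod_{v\text{ ghost}}\Big(1-\frac{\bar v\cdot Z}{|v|^2}\Big),\qquad G_\xi(Z)=|Z-z(\xi)|^2\,h_\xi(Z)^2 .$$
These polynomials are real, and their coefficients are bounded uniformly in $\xi$. On the ball $|Z|\le2$, each factor of $h_\xi$ is within $2/\kappa$ of $1$ and has gradient of norm at most $1/\kappa$. Hence $\nabla^2G_\xi\succeq\frac32I$ on this ball once $\kappa\ge\kappa(d)$. The threshold does not depend on the number of variables.

Each $(Z_j-z_j(\xi))h_\xi$ vanishes at all complex zeros of $g(\xi,\cdot)$, so it lies in the ideal they generate. By Hermann's theorem [5], the degrees of the multipliers in an ideal membership can be bounded in terms of the degrees of the data and the numbers of variables and generators. Therefore $G_\xi$ is a linear combination of the polynomials $Z^\beta g_j(\xi,Z)g_l(\xi,Z)$, with $|\beta|$ bounded independently of $\xi$.

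Take these polynomials as the columns of $A(\xi)$, in a fixed finite-dimensional space of polynomials in $Z$. For $c$ large, apply Lemma 2.10 with
$$\mathcal C=\{G:\|G\|\le c,\ \nabla^2G\succeq\tfrac32I\text{ on the ball}\},\qquad \mathcal O=\{G:\|G\|<c+1,\ \nabla^2G\succ I\text{ on the ball}\}.$$
We obtain $G(\xi,Z)$ such that $G(\xi,\cdot)\in\mathcal O$ on $X'$ and $\Delta G$ is a polynomial combination of the products $g_jg_l$.

Let $\omega=(|Z|^2-1)/2$, so that $\nabla^2\omega^{2N}\succeq2N\omega^{2N-1}I$. On the ball, this lower bound is at least $-2N2^{1-2N}I$, which tends to $0$ as $N\to\infty$. Outside the ball, $\omega\ge3/2$, and $\|\nabla^2G\|\le c_1\omega^{N_1}$ uniformly for $G\in\mathcal O$. So for $N$ large, the polynomial $H_0=\Delta\,(G+\omega^{2N})$ has degree $4N$ in $Z$, and
$$\mu(\xi):=\inf_Z\frac{\lambda_{\min}\big(\nabla^2_{ZZ}H_0(\xi,Z)\big)}{(1+|Z|^2)^{2N-1}}$$
is positive on $X'$. The function $\mu$ is finite, continuous and semi-algebraic on the whole parameter space.

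Let $E$ be the sum of the squares of equations defining $X'$. It is positive on the closed set $\{\mu\le0\}$. Lemma 2.1 gives a weight $\Lambda(\xi)$ exceeding $-\mu/E$ on that set, so $\mu+\Lambda E>0$ everywhere. Put
$$H=H_0+\Lambda E\,(1+|Z|^2)^{2N}.$$
Then $\nabla^2_{ZZ}H\succeq(\mu+\Lambda E)(1+|Z|^2)^{2N-1}I\succ0$. Every term of $H$ vanishes to second order on the graph of $z$. ∎

*Proof of Theorem 2.6.* Let $J$ be the sum of the squares of the $m\times m$ minors of $\partial_yg$. Adding an unknown $y_0$ with $y_0J=1$ makes the system regular. Apply Lemma 2.9 with $\kappa=\kappa(d)$, and then Lemma 2.11. This gives $H(x,U,Z)$, with $\nabla^2_{ZZ}H\succ0$ everywhere and with zero gradient at $(x,u(x),z(x))$ for $x\in X$. It remains to obtain joint convexity in $(U,Z)$. Below, $\nabla^2$ refers to these variables.

Define polynomials in two real variables by
$$\phi(a,t)=t^2(a-t^e)+c\,(t^{2e}-a^2),\qquad\partial_t\psi(a,t)=t(a-t^e)+c\,(t^{3e}-a^3).$$
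Both expressions vanish at $t=a^{1/e}$. Since $e\ge3$ is odd, a large constant $c$ ensures $\partial_t^2\phi\ge1$ and $\partial_t^2\psi\ge\frac12$ for all $a\ge1$ and $t\in\mathbb R$. Set
$$\Omega=|Z|^2-1+\sum_i\phi(a_i(x),U_i).$$
Then $\nabla^2\Omega\succeq I$, and $\Omega$ vanishes at $(x,u(x),z(x))$. Also $\Omega\ge\frac14|(U,Z)|^2$ for large $(U,Z)$, locally uniformly in $x$.

Fix $k$ with $4k-2>\deg H$. We have $\nabla^2\Omega^{2k}\succeq2k\,\Omega^{2k-1}\nabla^2\Omega$, which is positive semidefinite outside the proper set $\{\Omega\le0\}$. By Lemma 2.1, there is a weight $\Lambda_1(x)$ with $\Lambda_1\lambda_{\min}(\nabla_{ZZ}^2H)>4k|\Omega|^{2k-1}$ on that set. Thus
$$H_1=\Lambda_1H+\Omega^{2k}$$
satisfies $\nabla^2_{ZZ}H_1\succ0$ everywhere.

By the choice of $k$, the set $S=\{\lambda_{\min}(\nabla^2H_1)\le1\}$ is proper. The Schur complement of the $ZZ$ block of $\nabla^2H_1$ is continuous and semi-algebraic. So its norm on $S$ is less than a weight $\Lambda_2(x)$. Consequently
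$$H_2=H_1+2\Lambda_2\sum_i\psi(a_i(x),U_i)$$
has a positive definite Hessian on $S$, and a Hessian $\succeq I$ off $S$. Lemma 2.1, applied to $1/\lambda_{\min}(\nabla^2H_2)$ on $S$, gives a weight $\Lambda_3$ with $\nabla^2(\Lambda_3H_2)\succeq I$ everywhere.

For $x\in X$, the gradient of $\Lambda_3H_2$ in $(U,Z)$ vanishes at $(u(x),z(x))$, which is therefore its minimizer. Finally, substitute $Z_j=y_j/\rho_0(x)$ for $j\le m$ and multiply by a large power of $\rho_0$. ∎

### 2.3 Value functions with strongly convex lower level

*Proof of Theorem 1.1.* (a)⇒(b). The minimizer $y(x)$ is smooth, and its graph is the algebraic set $\{\nabla_yQ=0\}$. Apply Lemma 2.3(ii).

Under (b) or (c), $f$ is semi-algebraic. In case (c), this is because its graph is the closure of a semi-algebraic set. Being smooth, $f$ is then analytic and algebraic over $\mathbb R(x)$ [3, §8.1].

(b)⇒(c). Apply Lemma 2.4 to the minimal polynomial of $f$.

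(c)⇒(a). Following [2], let $B$ be the integral closure of $\mathbb R[x,f]$ in $\mathbb R(x,f)$. It is finitely generated, say $B=\mathbb R[x,y_1,\dots,y_m]$ with $y_1=f$. Rings of analytic germs are integrally closed, so each $y_j$ is analytic on $\mathbb R^n$. Let the components of $g$ generate the ideal of polynomial relations between $x$ and $y$.

Fix $x_0\in\mathbb R^n$, and let $\mathfrak m\subset B$ be the ideal of functions vanishing at $x_0$. Taylor expansion maps the completion of $B_{\mathfrak m}$ onto $\mathbb R[[x-x_0]]$. This completion is a domain of dimension $n$, by Zariski's theorem on analytic normality [12, Ch. VIII, §13]. The map is therefore an isomorphism, so the coordinates of $x-x_0$ span $\mathfrak m/\mathfrak m^2$. Equivalently, $\partial_yg(x_0,y(x_0))$ has rank $m$.

Conversely, let $(x_0,v_0)$ be any real zero of $g$ at which $\partial_yg$ has rank $m$. Near this point, the complex zero set of $g$ lies in the graph of a holomorphic map $\tilde y$ that is real for real $x$. The zero set has pure dimension $n$, so it locally equals that graph.

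Thus $\tilde y$ satisfies all the relations of $y$. These include $p(x,y_1)=0$, and relations $q_j(x)y_j=p_j(x,y_1)$ with $q_j\neq0$. By (c), $\tilde y=y$ at generic real points near $x_0$. By continuity, $v_0=y(x_0)$.

With $J$ as in the previous proof, the system $g=0$, $y_0J=1$ therefore satisfies the hypotheses of Theorem 2.6 on $X=\mathbb R^n$. Take the resulting $Q$, and $P=y_1$. ∎

### 2.4 Unambiguous programs with convex lower level

**Theorem 2.12 (Value functions with convex lower level).** *Consider unambiguous programs (BP) with a convex lower level.*

1. *The value functions obtained with $\mathcal Y=\mathbb R^m$ are exactly the constructible functions.*
2. *The value functions obtained with arbitrary boxes $\mathcal Y$ are exactly the piecewise constructible functions.*

*Proof. Necessity.* Let $f$ be the value function. For a face $F$ of $\mathcal Y$, regard $Q(x,\cdot)$ as a polynomial in the free coordinates of the affine hull of $F$. Let $\Theta_F(x)$ be its set of minimizers on this hull. Let $y_F(x)$ be the minimizer singled out by Lemma 2.5, or $0$ if there is none.

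Apart from criticality, the conditions in that lemma are rank conditions on matrices with polynomial entries. So $y_F$ is constructible. By Lemma 2.3, so is $f_F(x)=P(x,y_F(x))$.

Given $x$, pick $y\in\Theta(x)$ and the face $F$ containing $y$ in its relative interior. By convexity, $y\in\Theta_F(x)$. A neighborhood of $y$ in the affine space $\Theta_F(x)$ lies in $\Theta(x)$. The polynomial $P(x,\cdot)$ equals $f(x)$ on this neighborhood, and hence
$$\Theta_F(x)\neq\emptyset,\qquad P(x,\cdot)\equiv f(x)\ \text{ on }\Theta_F(x).\tag{2}$$
The semi-algebraic sets $\{f=f_F\}$ thus cover $\mathbb R^n$. When $\mathcal Y=\mathbb R^m$, there is only one face.

*Sufficiency.* Both classes of value functions are algebras containing the polynomials: add the lower objectives in disjoint variables, and add or multiply the upper objectives. We also use the following programs from [1], for a polynomial $h(x)$.

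- $Q=(1-\alpha h)^2$ and $P=\alpha h$, with $\alpha\in\mathbb R$, give $\mathbf 1_{h\ne0}$.
- $Q=(1-\alpha h)^2-\gamma h$ and $P=\gamma\alpha h$, with $\gamma\in[0,1]$, give $\mathbf 1_{h>0}$.

So the second class contains the indicators of all semi-algebraic sets, and it is enough to prove the first claim.

Let $f$ be constructible, take $W$ from Lemma 2.3(i), and let $V\subseteq\mathbb R^n$ be an irreducible algebraic set. Above the generic point of $V$, the fiber of $W$ is finite and defined over the function field of $V$. It is therefore the root set of a squarefree polynomial over that field. This description remains valid on a nonempty Zariski open subset of $V$.

We thus obtain polynomials $p(x,t)$ and $h(x)$, with $h\not\equiv0$ on $V$, such that on $V\cap\{h\ne0\}$ the number $f(x)$ is the only real root of $p(x,\cdot)$ and is simple. By the implicit function theorem, $f$ is continuous on this set.

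Apply Theorem 2.6 to $p$ over $\{(x,s):x\in V,\ sh(x)=1\}$, obtaining $\tilde Q(x,s,y,w)$. For $2k>\deg\tilde Q$, put
$$Q=h^{2k}\tilde Q(x,1/h,y,w)+(1-\alpha h)^2,\qquad P=\alpha hy .$$
These polynomials define an unambiguous program with an unconstrained convex lower level. Its value is $0$ where $h=0$, and it is $f$ on $V\cap\{h\ne0\}$.

By Noetherian induction, finitely many such sets $X_i$ cover $\mathbb R^n$. Let $f_i$ be the corresponding value functions. Each $\mathbf 1_{X_i}$ belongs to the first class, and
$$f=\sum_if_i\,\mathbf 1_{X_i}\prod_{j<i}(1-\mathbf 1_{X_j}).\qquad∎$$

**Corollary 2.13 (No square roots, even locally).** *No value function of an unambiguous program with a convex lower level agrees with $\sqrt{1+|x|^2}$ on a nonempty open set. For $n\ge2$, the same holds for the Euclidean norm.*

*Proof.* On a smaller open set, the value function would agree with a constructible function. Apply Lemma 2.4 to $t^2-1-|x|^2$, or to $t^2-|x|^2$. ∎

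**Remark 2.14.** Convexity on the whole space matters here. The polynomial $y^3/3-(1+x^2)y$ is convex on the box $[1,\infty)$, and its minimizer there is $\sqrt{1+x^2}$.

### 2.5 Summary of the results

Each row of the table is an equality of classes, for unambiguous programs. The last column gives a function on $\mathbb R$ that belongs to the row but not to the next one.

| Lower objective | Constraints | Value functions | Example |
|---|---|---|---|
| Arbitrary | None | Semi-algebraic [1] | $\sqrt{1+x^2}$ |
| Convex | Box | Piecewise constructible | $\max(x,0)$ |
| Convex | None | Constructible | $x^{1/3}$ |
| Strongly convex | None | Smooth and constructible | |

## 3 The degree of a convex lower level

Without convexity, extra variables reduce the degree: a system can be rewritten with quadratic equations, and its sum of squares is then a quartic. With convexity this is impossible.

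For $D\ge2$, let $\Gamma_D$ be the ring of rationals whose denominator is a product of odd primes smaller than $D$. Thus $\Gamma_2=\mathbb Z$, $\Gamma_4=\mathbb Z[1/3]$ and $\Gamma_6=\mathbb Z[1/15]$.

**Theorem 3.1 (Exponents available in degree $D$).**

1. *Let $f$ be the value function of an unambiguous program with a convex lower level and $\deg_yQ\le D$. For every rational curve $x(t)$, all exponents in the Puiseux expansion of $f(x(t))$ as $t\to0^+$ belong to $\Gamma_D$.*
2. *For each $\gamma\in\Gamma_D$, some unconstrained strongly convex lower level with $\deg_yQ\le D$ yields a value function on $\mathbb R$ satisfying $f(x)\sim x^\gamma$ as $x\to+\infty$.*

*Proof.* 1. By semi-algebraicity, a single face $F$ satisfies (2) at $x(t)$ for all small $t>0$. We work in its free coordinates. The minimizer $y(t)=y_F(x(t))$ is a convergent Puiseux series. Group its terms according to the class of their exponent in $\mathbb Q/\Gamma_D$. This gives a finite sum
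$$y=y^0+\sum_{c\ne0}y^c.$$
Introduce one variable $s_c$ for each nonzero class present, and set
$$q_t(s)=Q\Big(x(t),\,y^0+\sum_{c\neq 0}s_cy^c\Big)-Q\big(x(t),y^0\big).$$
This polynomial is convex, vanishes at $0$, and is minimized at $\mathbf 1=(1,\dots,1)$. Assign to the monomial $s^\beta$ the class $\sum_c\beta_cc$. All exponents of $t$ in the coefficient of $s^\beta$ lie in that class.

Suppose $q_t\not\equiv0$, and let $\delta$ be the least exponent among its coefficients. Then $\bar q=\lim_{t\to0^+}t^{-\delta}q_t$ is a nonzero convex polynomial. It vanishes at $0$ and is minimized at $\mathbf 1$. All its monomials have the class of $\delta$.

We claim that $\bar q$ has no linear term. If $s_c$ occurred, the restriction of $\bar q$ to the $s_c$-axis would be nonconstant and bounded below. Its degree $j\le D$ would then be even. Comparing the classes of $s_c$ and $s_c^j$ gives $(j-1)c=0$. Since $j-1$ is invertible in $\Gamma_D$, this forces $c=0$, which is excluded.

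Hence $0$ is also a minimizer of $\bar q$. Lemma 2.5 then gives $\sum_c\partial_{s_c}\bar q\equiv0$. The summands have the distinct classes $\delta-c$, so each of them vanishes. Thus $\bar q=0$, a contradiction.

Therefore $q_t\equiv0$, and $y^0(t)\in\Theta_F(x(t))$. By (2), $f(x(t))=P(x(t),y^0(t))$, whose exponents lie in $\Gamma_D$.

2. Write $\gamma=b/(p_1\cdots p_k)-2l$, with integers $b,l\ge0$ and odd primes $p_i<D$. With the convention $y_0=x$, take
$$Q=\sum_{i=1}^k\Big(\frac{y_i^{p_i+1}}{p_i+1}+2y_i^2-y_{i-1}y_i\Big)+(1+x^2)w^2-2w,\qquad P=y_k^bw^l .$$
By diagonal dominance, the Hessian of $Q$ in $(y_1,\dots,y_k,w)$ is $\succeq2I$. The optimality conditions are $w=1/(1+x^2)$ and
$$y_{i-1}=y_i^{p_i}+4y_i-y_{i+1}\quad(1\le i\le k),\qquad y_{k+1}:=0.$$
They express $x$ as a monic polynomial in $y_k$ of degree $p_1\cdots p_k$. Hence $f(x)\sim x^\gamma$. ∎

**Corollary 3.2 (An infinite degree hierarchy).** *Let $p$ be an odd prime and let $f(x)$ be the real root of $t^p+t=x$. Among unambiguous programs with a convex lower level and value function $f$, the least possible $\deg_yQ$ is $p+1$.*

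*Proof.* The expansion of $f(1/t)$ begins with $t^{-1/p}$, so Theorem 3.1 requires $D>p$. The objective $y^{p+1}/(p+1)+y^2/2-xy$ attains the bound. ∎

## 4 Conclusion

An unconstrained strongly convex polynomial lower level has exactly the expressive power of a qualified polynomial system with one real solution. It can solve such a system, but it cannot choose between two real branches of the same algebraic function.

Our construction gives no bound on its dimension or degree. We do not know whether the exponent condition of Theorem 3.1 determines the least degree needed for each function in Theorem 1.1. For strongly convex lower levels with box constraints, Theorem 2.12 gives a necessary condition, and the exact class remains to be found.

## Appendix A Proof of the rational selection lemma

Write $\mathcal C_\varepsilon$ for the closed $\varepsilon$-neighborhood of $\mathcal C$, and choose $\varepsilon>0$ with $\mathcal C_{2\varepsilon}\subset\mathcal O$. The function
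$$\nu(\xi)=\inf\{|\lambda|:\operatorname{dist}(A(\xi)\lambda,\mathcal C)<\varepsilon\}$$
is semi-algebraic on $S$. It is locally bounded, because the condition on $\lambda$ is open in $\xi$. By Lemma 2.1, $\nu<\varepsilon\rho$ for some weight $\rho$. Put
$$\Pi(\xi)=\rho^2AA^\top\big(I+\rho^2AA^\top\big)^{-1}.$$
The singular value decomposition shows that $0\preceq\Pi\preceq I$ and $\|(I-\Pi)A\|\le1/(2\rho)$.

For $\xi\in S$, choose $\lambda$ with $|\lambda|<\varepsilon\rho$ and $c=A\lambda\in\mathcal C_\varepsilon$. Then $|\Pi c-c|\le\varepsilon$, so $\Pi c\in\mathcal C_{2\varepsilon}$. Let $\mathcal K$ be the closure of $\Pi(S)$, a compact set of matrices. By compactness of $\mathcal C_\varepsilon$, every $T\in\mathcal K$ admits a vector $c$ with $Tc\in\mathcal C_{2\varepsilon}\subset\mathcal O$.

The same vector $c$ works for all matrices near $T$. Since $\mathcal O$ is convex, a partition of unity gives a continuous map $\gamma$ on $\mathcal K$ with $T\gamma(T)\in\mathcal O$. By the Weierstrass approximation theorem, we may take $\gamma$ polynomial. Finally,
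$$\Pi\gamma(\Pi)=A\Big[\rho^2A^\top\big(I+\rho^2AA^\top\big)^{-1}\gamma(\Pi)\Big].$$
The bracket is a polynomial map divided by a power of $\det(I+\rho^2AA^\top)\ge1$, as required. ∎
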